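\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\def\Fbar{\overline F}
\def\d{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ord}[1]{\le_{\mathrm{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Limits of Separation Theorems for Componentwise and Directionally Convex Orders on Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The separation theorems for the increasing convex and weak 3-convex orders pass from nonnegative to real-valued random variables. We show that this passage can break down for random vectors. For vectors in $L^p$, $p\ge2$, and test functions of growth order $p$, we prove that the increasing directionally convex order splits into a directionally convex shift followed by a usual stochastic shift whenever the larger vector is bounded from below. The same holds for componentwise convexity. No rate of tail decay can replace the lower bound: every distribution that has a finite $p$-th moment and is unbounded from below is a marginal of the larger vector in a bivariate counterexample, where no finite number of shifts suffices. In dimension at least three, prescribed marginals with continuous densities guarantee separation if and only if all of them are bounded from below. The counterexample exists in every degree $n\ge2$. In particular, it excludes a separation of the componentwise weak 3-convex order by shifts that order the bivariate integrated survival functions.

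\medskip
\noindent\textbf{MSC2020 subject classification}: 60E15, 91G05

\noindent\textbf{Keywords}: Stochastic order; Directionally convex order; Componentwise convex order; Separation theorem; Integrated survival function
\end{abstract}

\section{Introduction}

Many stochastic orders in actuarial science and economics compare size and variability at the same time. A separation theorem says that the two effects can be produced one after the other. A statement about the combined order can then be proved by treating two simpler orders in turn.

The basic example is the increasing convex order. For integrable random variables, $X\ord{icx}Y$ holds if and only if $X\ord{st}Z\ord{cx}Y$ for some $Z$, and also if and only if
\begin{equation}\label{eq-classical}
 X\ord{cx}Z\ord{st}Y\quad\text{for some } Z;
\end{equation}
see Makowski (1994) and, for nonnegative variables, M\"uller (1996). Denuit et al.\ (2014) split the weak 3-convex order between nonnegative variables into a 2-convex and a 3-convex shift.

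Recently, Su et al.\ (2026) removed nonnegativity from the latter theorem. They also constructed the variable $Z$ in \eqref{eq-classical} explicitly on the whole line, treating separately the cases in which $Y$ is and is not bounded from below. In these univariate theorems, therefore, a lower bound affects only the proof.

This paper asks whether the same is true for random vectors. For jointly convex test functions it is, because both decompositions follow from Strassen's submartingale coupling (Shaked and Shanthikumar, 2007, Section 7.A). Dependent risks, however, are often compared by componentwise convex functions (Mosler, 1982) or by directionally convex functions (Shaked and Shanthikumar, 1990; Meester and Shanthikumar, 1993). For these orders, the closest results that we know describe the order by mass transfers between finitely supported distributions (M\"uller and Scarsini, 2012; M\"uller, 2013). See also Meyer and Strulovici (2010) for the supermodular order. Such descriptions do not provide an intermediate vector when the supports are unbounded.

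We find that here the lower bound is essential. In (a)--(c) below, the vectors lie in $L^p$, $p\ge 2$, and the orders are generated by functions of growth order $p$.
\begin{itemize}
\item[(a)] The analogue of \eqref{eq-classical} holds for the increasing componentwise convex and increasing directionally convex orders whenever $Y$ is bounded from below (Theorem \ref{th-pos}).
\item[(b)] It fails in the plane for every prescribed law of $Y_1$ that is unbounded from below, however thin its tail. The component $Y_2$ can be taken bounded and independent of $Y_1$. No finite sequence of shifts, in any order, leads from $X$ to $Y$, even after both laws are mixed with a common third law (Theorem \ref{th-main} and Proposition \ref{pr-mix}).
\item[(c)] In dimension at least three, suppose that each prescribed marginal of $Y$ has a density bounded away from zero on some interval. Then separation is guaranteed if and only if every marginal is bounded from below (Theorem \ref{th-marg}). In particular, it can fail when $Y$ has normal marginals.
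\item[(d)] For every $n\ge2$, the componentwise weak $n$-convex order in the plane cannot be split into finitely many shifts of degrees $n-1$ and $n$, where shifts are defined through bivariate integrated survival functions (Corollary \ref{co-main}). For $n=3$, this shows that the theorem of Su et al.\ (2026) has no such bivariate extension.
\end{itemize}
The counterexamples are built from horizontal and vertical transfers along an infinite staircase. In degree two, this device is familiar from bi-martingales (Aumann and Hart, 1986) and staircase laminates (Faraco, 2003; Conti et al., 2005). We arrange the staircase so that the integrated survival functions of $X$ and $Y$ touch along it. This forces every shift of lower degree between $X$ and $Y$ to be trivial.

Section \ref{sect-2} contains the definitions and two facts about bivariate integrated survival functions. Section \ref{sect-3} proves the positive result, and Section \ref{sect-4} constructs the counterexamples. Section \ref{sect-5} states what remains open.

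Monotonicity is always meant in the weak sense. Inequalities between vectors, the operations $\wedge$ and $\vee$, and the parts $x_+=x\vee0$ and $x_-=(-x)\vee 0$ are taken coordinatewise.

\section{Preliminaries}\label{sect-2}

\subsection{Bivariate integrated survival functions}

Let $L^r$ denote the random variables or vectors with finite $r$-th absolute moment. For $X=(X_1,X_2)$, put $\Fbar^{[1]}_X(s,t)=\P(X_1>s,X_2>t)$ and, for $n\ge2$,
\begin{equation}\label{eq-isf}
 \Fbar_X^{[n]}(s,t)=\int_s^\infty\!\!\int_t^\infty \Fbar_X^{[n-1]}(u,v)\d v\d u
 =\frac{\E\big[(X_1-s)_+^{n-1}(X_2-t)_+^{n-1}\big]}{((n-1)!)^2}.
\end{equation}
The value $+\infty$ is allowed. Orders based on these functions were studied by Denuit et al.\ (1999) and Denuit and Mesfioui (2010). An inequality between two such functions is understood on all of $\R^2$. Clearly, $\Fbar_V^{[n-1]}\le\Fbar_W^{[n-1]}$ implies $\Fbar_V^{[n]}\le\Fbar_W^{[n]}$.

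\begin{proposition}\label{pr-touch}
Let $n\ge2$ and $\Fbar_V^{[n-1]}\le\Fbar_W^{[n-1]}$. If $\Fbar_V^{[n]}(s,t)=\Fbar_W^{[n]}(s,t)<\infty$, then the laws of $V$ and $W$ agree on $(s,\infty)\times(t,\infty)$.
\end{proposition}

\begin{proof}
By \eqref{eq-isf}, $\Fbar_V^{[n-1]}$ and $\Fbar_W^{[n-1]}$ are integrable on this quadrant and equal almost everywhere on it. If $\phi$ is smooth with compact support in the quadrant, Taylor's formula and Fubini's theorem give
$$
 \E\phi(V)=\iint \Fbar_V^{[n-1]}\,(\partial_1\partial_2)^{n-1}\phi
 =\iint \Fbar_W^{[n-1]}\,(\partial_1\partial_2)^{n-1}\phi=\E\phi(W).
$$
Such functions determine a finite measure on the quadrant.
\end{proof}

\begin{proposition}\label{pr-support}
Let $n\ge 2$ and $X,Y\in L^{n-1}$. Suppose that $X_2$ and $Y_2$ are bounded, strictly positive, and have the same first $n-1$ moments. If $\Fbar_X^{[n]}\le\Fbar_V^{[n]}\le\Fbar_Y^{[n]}$, then $\P(V_2>0)=1$.
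\end{proposition}

\begin{proof}
Divide the inequalities by $|s|^{n-1}$ and let $s\to-\infty$. Fatou's lemma first shows that $\E[(V_2-t)_+^{n-1}]<\infty$. For $s\le-1$, we have
$$
 |s|^{1-n}(V_1-s)_+^{n-1}\le 1+(V_1+1)_+^{n-1},
$$
and $\Fbar_V^{[n]}(-1,t)$ is finite. Dominated convergence therefore yields
\begin{equation}\label{eq-squeeze}
 \E[(X_2-t)_+^{n-1}]\le\E[(V_2-t)_+^{n-1}]\le\E[(Y_2-t)_+^{n-1}],\quad t\in\R .
\end{equation}
For $U$ with $U_+\in L^{n-1}$, consider the polynomial $\pi_U(t)=\E[(U-t)^{n-1}1_{\{U>0\}}]$. For $t>0$, it differs from $\E[(U-t)_+^{n-1}]$ by at most $t^{n-1}\P(0<U\le t)$, which is $o(t^{n-1})$ as $t\downarrow0$. By assumption, $\pi_{X_2}=\pi_{Y_2}$. Hence \eqref{eq-squeeze} gives $\pi_{V_2}(t)-\pi_{Y_2}(t)=o(t^{n-1})$, and the two polynomials coincide. Comparing the coefficients of $t^{n-1}$ gives $\P(V_2>0)=1$.
\end{proof}

\subsection{Componentwise and directionally convex orders}

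A function $f:\R^d\to\R$ is \emph{componentwise convex} (ccx) if it is convex in each variable. It is \emph{supermodular} (sm) if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$ for all $x,y$, and \emph{directionally convex} (dcx) if it has both properties. A continuous $f$ is dcx exactly when $f(x+h)-f(x)$ is increasing in $x$ for every $h\ge0$.

We fix $p\ge2$, and write $\mathcal C_p$ for the continuous functions with $|f(x)|\le C(1+|x|^p)$ for some $C$.

\begin{definition}\label{de-orders}
For $X,Y\in L^p$, write $X\ord{dcx}Y$ if $\E f(X)\le\E f(Y)$ for all dcx functions $f\in\mathcal C_p$. Write $X\ord{idcx}Y$ if this holds for all increasing dcx functions in $\mathcal C_p$. The orders $\ord{ccx}$, $\ord{iccx}$, $\ord{sm}$ and $\ord{ism}$ are defined in the same way.
\end{definition}

A growth bound of this kind is the standard way to keep all expectations finite (M\"uller, 1997). It is part of the statement of Theorem \ref{th-pos}, whereas the pair in Theorem \ref{th-main} is ordered without it. As usual, $X\ord{st}Y$ means that $X$ and $Y$ can be coupled with $X\le Y$ almost surely. We have
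$$
 X\ord{ccx}Y\ \Longrightarrow\ X\ord{dcx}Y,\qquad
 X\ord{st}Y\ \Longrightarrow\ X\ord{iccx}Y\ \Longrightarrow\ X\ord{idcx}Y .
$$
Moreover, $X\ord{dcx}Y$ implies $X\ord{idcx}Y$ and $\E X=\E Y$.

\begin{definition}
A \emph{finite chain} from $X$ to $Y$ is a sequence $X=Z^0,Z^1,\dots,Z^N=Y$ in $L^p$ such that, for each $j$, either $Z^{j-1}\ord{st}Z^j$ or $Z^{j-1}\ord{dcx}Z^j$.
\end{definition}

In particular, a finite chain may contain $\ord{ccx}$ steps.

For higher degrees, call a function of one variable \emph{$m$-convex} if all its divided differences of order $m$ are nonnegative. Thus 1-convex means increasing, and 2-convex means convex. Let $\mathcal W_n$ be the set of continuous functions on $\R^2$ that are both $(n-1)$-convex and $n$-convex in each variable.

\begin{definition}
Let $n\ge2$. For bivariate $X,Y\in L^{n-1}$, we say that $X$ is smaller than $Y$ in the \emph{componentwise weak $n$-convex order}, written $X\le_{n\text{-}\mathrm{cwcx}}Y$, if $\E f(X)\le\E f(Y)$ for all $f\in\mathcal W_n$ for which both expectations are finite.
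\end{definition}

This relation orders each pair of marginals in the weak $n$-convex order of Denuit et al.\ (2014). For $n=2$ and vectors in $L^p$, it implies $\ord{iccx}$.

\section{Separation theorem for random vectors bounded from below}\label{sect-3}

In parts (1) and (2) of the next theorem, the lower bound is imposed on $Y$ alone. Part (3) comes from the same proof and is included for comparison.

\begin{theorem}\label{th-pos}
Let $X,Y\in L^p$ be $d$-dimensional, with the orders of Definition \ref{de-orders}.
\begin{itemize}
\item[\rm(1)] If $Y$ is bounded from below, then $X\ord{iccx}Y$ if and only if $X\ord{ccx}Z\ord{st}Y$ for some $Z\in L^p$.
\item[\rm(2)] If $Y$ is bounded from below, then $X\ord{idcx}Y$ if and only if $X\ord{dcx}Z\ord{st}Y$ for some $Z\in L^p$.
\item[\rm(3)] $X\ord{ism}Y$ if and only if $X\ord{sm}Z\ord{st}Y$ for some $Z\in L^p$.
\end{itemize}
\end{theorem}

\begin{proof}
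Only the existence of $Z$ needs proof. Let $\mathcal F$ be the cone of ccx, dcx or sm functions in $\mathcal C_p$, according to the case. In (1) and (2), translate both vectors so that $Y\ge0$.

By the de la Vall\'ee Poussin criterion, there is a continuous increasing function $\vartheta$ on $[0,\infty)$, with $\vartheta(0)=0$ and $\vartheta(t)/t^p\to\infty$, such that
$$
 \theta(z)=\sum_{i=1}^d\vartheta\big((z_i)_-\big)
$$
satisfies $\E\theta(X)+\E\theta(Y)<\infty$. Let $\mathcal K$ be the convex set of laws of vectors $Z\ord{st}Y$ with $\E\theta(Z)<\infty$. All these vectors lie in $L^p$, and we write $Z\in\mathcal K$ for short.

\emph{Step 1.} We show that, for $f\in\mathcal F$, $\lambda\ge0$ and $g=f-\lambda\theta$,
\begin{equation}\label{eq-one}
 \sup_{Z\in\mathcal K}\E g(Z)\ge\E g(X).
\end{equation}
Since $\theta\ge0$, the case $\lambda=0$ follows by letting $\lambda\downarrow0$. So let $\lambda>0$. Then $g(z)\le C(1+|z_+|^p)-|z_-|^p$ for some $C$. Hence
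$$
 h(y)=\max_{z\le y}g(z)
$$
is well defined and increasing, and $g(y)\le h(y)\le C(1+|y_+|^p)$. On a bounded set of points $y$, we have $h(y)=\max_{q\in K}g(q\wedge y)$ for a fixed compact set $K$, so $h$ is continuous. For $R\ge0$, the function $h_R(y)=h(y\vee(-R,\dots,-R))$ is therefore increasing, belongs to $\mathcal C_p$, and dominates $g$.

If $f$ is supermodular, so is $g$, because $\theta$ is a sum of functions of one variable. We use the argument of Topkis (1978). If $z$ and $z'$ attain $h(y)$ and $h(y')$, then
$$
 h(y)+h(y')\le g(z\wedge z')+g(z\vee z')\le h(y\wedge y')+h(y\vee y').
$$
Thus $h$ and all $h_R$ are supermodular.

If $f$ is ccx, then $g$ is convex in $z_i$ on $[0,\infty)$. For $y\ge0$, the maximum defining $h(y)$ can thus be restricted to points with $z_i\le0$ or $z_i=y_i$. As a function of $y_i\ge0$, $h$ is then a supremum of constants and convex functions. It is also increasing, so $h_0(y)=h(y_+)$ is ccx on $\R^d$.

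In cases (1) and (2), we obtain
$$
 \E g(X)\le\E h_0(X)\le\E h_0(Y)=\E h(Y).
$$
In case (3), we obtain $\E g(X)\le\E h_R(Y)$, and the right side decreases to $\E h(Y)$ as $R\to\infty$.

Now enumerate $\mathbb Q^d$ as $q_1,q_2,\dots$, and let $Z_N$ be the first of $q_1\wedge Y,\dots,q_N\wedge Y$ at which $g$ is largest. Since $\theta(q\wedge y)\le\theta(q)+\theta(y)$, we have $Z_N\in\mathcal K$. By monotone convergence, $\E g(Z_N)\uparrow\E h(Y)$. This proves \eqref{eq-one}.

\emph{Step 2.} Let $f_1,\dots,f_m\in\mathcal F$, $f_0=-\theta$ and $0<\varepsilon\le1$. The set
$$
 S=\big\{\big(\E f_j(Z)-\E f_j(X)\big)_{j=0}^m : Z\in\mathcal K\big\}
$$
is convex. If it were disjoint from $(-\varepsilon,\infty)^{m+1}$, a separating hyperplane would give weights $\lambda_j\ge0$ with sum one such that $\sum_j\lambda_jv_j\le-\varepsilon$ for all $v\in S$. This contradicts \eqref{eq-one}. So some $Z\in\mathcal K$ satisfies $\E f_j(Z)>\E f_j(X)-\varepsilon$ for all $j=0,\dots,m$.

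\emph{Step 3.} On $\mathcal K_1=\{Z\in\mathcal K:\E\theta(Z)\le\E\theta(X)+1\}$, the variables $|Z|^p$ are uniformly integrable. This set is also weakly closed, since $\ord{st}$ is weakly closed and $\theta$ is continuous and nonnegative. Hence $\mathcal K_1$ is weakly compact, and $\E f(Z)$ is continuous on it for every $f\in\mathcal C_p$. By Step 2, the closed sets
$$
 \{Z\in\mathcal K_1:\E f(Z)\ge\E f(X)-\varepsilon\},\quad f\in\mathcal F,\ \varepsilon>0,
$$
have the finite intersection property. Any element of their intersection is the required $Z$.
\end{proof}

The two shifts in (1) and (2) cannot be interchanged, even for bounded vectors.

\begin{example}
Let $X=(0,0)$, and let $Y$ equal $(-1,1)$ or $(1,0)$, each with probability $1/2$. Then $X\ord{ccx}(Y_1,0)\ord{st}Y$. Suppose that $X\ord{st}Z\ord{dcx}Y$. Then $Z_1\ge0$ and $\E Z_1=0$, so $Z_1=0$. Since $x_1x_2$ is dcx, we get $0=\E[Z_1Z_2]\le\E[Y_1Y_2]=-1/2$, a contradiction.
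\end{example}

\section{Failure of separation without a lower bound}\label{sect-4}

\subsection{A staircase of transfers}

Fix $n\ge2$. Take numbers $c_1<\dots<c_{n-1}$ and strictly decreasing sequences $(a_k)_{k\ge0}$ and $(b_k)_{k\ge0}$ such that
\begin{equation}\label{eq-nodes}
 c_{i+1}-c_i\ge1,\qquad c_1-a_k\ge2^k,\qquad 0<b_k\le2^{-k-1}.
\end{equation}
With all indices $i,j$ in $\{1,\dots,n-1\}$, put
$$
 P(x)=\prod_i(c_i-x),\quad Q(y)=\prod_i(i-y),\quad
 \gamma_i=\prod_{j\ne i}\frac1{c_i-c_j},\quad \gamma_i'=\prod_{j\ne i}\frac1{i-j}.
$$
Define a signed measure on $\R^2$ by
\begin{equation}\label{eq-sigma}
 \sigma=\frac{(-1)^{n-1}}{P(a_0)Q(b_0)}\,\delta_{(a_0,b_0)}
 +\sum_{k\ge0}\sum_{i=1}^{n-1}\big(\alpha_{ki}\,\delta_{(c_i,b_k)}+\beta_{ki}\,\delta_{(a_{k+1},i)}\big),
\end{equation}
where
$$
 \alpha_{ki}=\frac{\gamma_i}{Q(b_k)}\Big(\frac1{c_i-a_k}-\frac1{c_i-a_{k+1}}\Big),\quad
 \beta_{ki}=\frac{\gamma'_i}{P(a_{k+1})}\Big(\frac1{i-b_k}-\frac1{i-b_{k+1}}\Big).
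$$
By \eqref{eq-nodes}, we have $|\gamma_i|,|\gamma_i'|\le1$, $P(a_k)\ge1$ and $Q(b_k)\ge1/2$. Hence the first coefficient in \eqref{eq-sigma} has modulus at most $2$, and
\begin{equation}\label{eq-bounds}
 |\alpha_{ki}|\le2^{1-k},\qquad |\beta_{ki}|\le \frac{4b_k}{P(a_{k+1})}\le 4b_k .
\end{equation}
Since $|a_k|^{n-1}/P(a_k)\to1$, the measure $|\sigma|$ is finite and has a finite $(n-1)$-th moment.

For $n=2$, the measure has a simple interpretation; see Figure \ref{fig-1}. A particle at $(a_k,b_k)$ makes a fair horizontal jump to $(c_1,b_k)$, where it stops, or to $(a_{k+1},b_k)$. From the latter point, it makes a fair vertical jump to $(a_{k+1},1)$, where it stops, or to $(a_{k+1},b_{k+1})$. Up to a positive factor, $\sigma$ is the law of the final position minus the initial mass at $(a_0,b_0)$. As with a gambler's doubling strategy, the first coordinate gains in mean although every jump is fair.

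\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[scale=0.9]
\fill[black!10] (-4.2,1.0) rectangle (1.0,4.0);
\draw[->] (-10,0)--(1.3,0) node[right]{$x$};
\draw (-3,1.8)--(0,1.8) node[right]{$b_0$};
\draw (-5.5,1.0)--(0,1.0) node[right]{$b_1$};
\draw (-9,0.5)--(0,0.5) node[right]{$b_2$};
\draw (-3,1.0)--(-3,3.6);
\draw (-5.5,0.5)--(-5.5,3.6);
\draw (-9,0.25)--(-9,3.6) node[left]{$1$};
\draw[dashed] (-10,0.25)--(-9,0.25);
\fill (0,1.8) circle (2pt) (0,1.0) circle (2pt) (0,0.5) circle (2pt);
\fill (-3,3.6) circle (2pt) (-5.5,3.6) circle (2pt) (-9,3.6) circle (2pt);
\draw[fill=white] (-1.5,1.8) circle (2.5pt);
\node[below] at (0,0) {$c_1$};
\node[below] at (-1.5,0) {$a_0$};
\node[below] at (-3,0) {$a_1$};
\node[below] at (-5.5,0) {$a_2$};
\node[below] at (-9,0) {$a_3$};
\end{tikzpicture}
\end{center}
\caption{The staircase for $n=2$. Every segment either lies in the closed shaded quadrant or misses its interior.}
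\label{fig-1}
\end{figure}

\begin{lemma}\label{le-stair}
The measure $\sigma$ has the following properties.
\begin{itemize}
\item[\rm(1)] $\int f\d\sigma\ge0$ for every $|\sigma|$-integrable $f\in\mathcal W_n$.
\item[\rm(2)] $\int y^j\d\sigma=0$ for $j=0,\dots,n-1$, and $\int x^{n-1}\d\sigma=1/(n-1)!$.
\item[\rm(3)] $\int(x-s)_+^{n-1}(y-b_k)_+^{n-1}\d\sigma=0$ for all $k\ge0$ and $s\in[a_{k+1},a_k]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x<c_1$ and $y<1$, let $D_1f(x,y)$ be the divided difference of $f(\cdot,y)$ at $x,c_1,\dots,c_{n-1}$. Let $D_2f(x,y)$ be the divided difference of $f(x,\cdot)$ at $y,1,\dots,n-1$. Explicitly,
\begin{align*}
 D_1f(x,y)&=\frac{(-1)^{n-1}}{P(x)}f(x,y)+\sum_i\frac{\gamma_i}{c_i-x}f(c_i,y),\\
 D_2f(x,y)&=\frac{(-1)^{n-1}}{Q(y)}f(x,y)+\sum_i\frac{\gamma'_i}{i-y}f(x,i).
\end{align*}
The $k$-th horizontal and vertical transfers are
\begin{align*}
 A_k&=\frac{D_1f(a_k,b_k)-D_1f(a_{k+1},b_k)}{Q(b_k)},\\
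 B_k&=\frac{D_2f(a_{k+1},b_k)-D_2f(a_{k+1},b_{k+1})}{P(a_{k+1})}.
\end{align*}
Write $w(x,y)=(-1)^{n-1}f(x,y)/(P(x)Q(y))$. The terms at the corner $(a_{k+1},b_k)$ cancel, so
$$
 A_k+B_k=w(a_k,b_k)-w(a_{k+1},b_{k+1})+\sum_i\big(\alpha_{ki}f(c_i,b_k)+\beta_{ki}f(a_{k+1},i)\big).
$$
If $f$ is continuous, then $D_1f(a_N,b_N)/Q(b_N)=w(a_N,b_N)+O(2^{-N})$. Summing over $k$, we find that every continuous $|\sigma|$-integrable $f$ satisfies
\begin{equation}\label{eq-tele}
 \int f\d\sigma=\lim_{N\to\infty}\bigg\{\sum_{k=0}^{N-1}(A_k+B_k)+\frac{D_1f(a_N,b_N)}{Q(b_N)}\bigg\}.
\end{equation}

(1) If $f\in\mathcal W_n$, then $D_1f$ is nonnegative and increasing in $x$, and $D_2f$ is increasing in $y$. So every term in \eqref{eq-tele} is nonnegative.

(2) For $f=y^j$ with $j\le n-1$, we have $D_1f=0$, and $D_2f$ is constant. So every term vanishes. For $f=x^{n-1}$, we have $D_1f=1$ and $D_2f=0$, and the limit is $1/Q(0)=1/(n-1)!$.

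(3) Let $f$ be the function in the statement. For $j<k$, all points entering $A_j$ and $B_j$ lie in $[s,\infty)\times[b_k,\infty)$. There $f$ is a polynomial of degree $n-1$ in each variable, so $A_j=B_j=0$. For $j\ge k$, the function vanishes on the lines $y=b_j$ and $x=a_{j+1}$, so again $A_j=B_j=0$. The last term in \eqref{eq-tele} vanishes for $N\ge k$.
\end{proof}

\subsection{The counterexample in the plane}

Part (3) of the following theorem says that no nontrivial shift of degree $n-1$ fits anywhere between $X$ and $Y$. It assumes nothing about the moments of $V$ and $W$.

\begin{theorem}\label{th-main}
Let $n\ge2$ and $0<\varepsilon<1$. Let $G$ be a distribution on $\R$ with finite $(n-1)$-th moment whose support is unbounded from below. There exist bivariate $X,Y\in L^{n-1}$, with laws $\mu$ and $\nu$, such that:
\begin{itemize}
\item[\rm(1)] $Y_1\sim G$, $Y_2$ is independent of $Y_1$ and takes values in $(0,n-1]$, and $(1-\varepsilon)\nu\le\mu\le(1+\varepsilon)\nu$;
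\item[\rm(2)] $X\le_{n\text{-}\mathrm{cwcx}}Y$ and $\E[X_1^{n-1}]<\E[Y_1^{n-1}]$;
\item[\rm(3)] any two random vectors $V$ and $W$ satisfying
$$
 \Fbar_X^{[n]}\le\Fbar_V^{[n]},\qquad \Fbar_V^{[n-1]}\le\Fbar_W^{[n-1]},\qquad \Fbar_W^{[n]}\le\Fbar_Y^{[n]}
$$
have the same law.
\end{itemize}
\end{theorem}

\begin{proof}
Since $G$ is unbounded from below, we can choose compact intervals of positive $G$-measure, listed from right to left as
$$
 J_{n-1},\dots,J_1,I_0,I_1,I_2,\dots,
$$
such that consecutive intervals are at distance at least $1$, and $I_k$ is at distance at least $2^k$ from $J_1$. Fix a point $s_k$ between $I_{k+1}$ and $I_k$. Fix also a strictly decreasing sequence with $0<b_k\le2^{-k-1}G(I_{k+1})$.

Let $H$ have mass $2^{-k-2}$ at $b_k$, $k\ge0$, and mass $1/(2n-2)$ at each of $1,\dots,n-1$. Put $\nu=G\otimes H$.

Now draw $c_i\sim G(\cdot\,|J_i)$ and $a_k\sim G(\cdot\,|I_k)$ independently. Condition \eqref{eq-nodes} holds for every outcome, so \eqref{eq-sigma} defines a random signed measure $\sigma$. By \eqref{eq-bounds}, its mean total variation measure satisfies
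$$
 \E|\sigma|\le 2\,G(\cdot\,|I_0)\otimes\delta_{b_0}
 +\sum_{k,i}\Big(2^{1-k}G(\cdot\,|J_i)\otimes\delta_{b_k}+4b_k\,G(\cdot\,|I_{k+1})\otimes\delta_i\Big).
$$
The terms on the right live on disjoint sets. Their densities with respect to $\nu$ are at most $8/G(I_0)$, $8/G(J_i)$ and $4(n-1)$, respectively. Hence $\E|\sigma|\le M\nu$ for some finite $M>0$. Define
$$
 \mu=\nu-\frac{\varepsilon}{M}\,\E\sigma .
$$
By Lemma \ref{le-stair}(2), $\sigma$ has total mass zero. Thus $\mu$ is a probability measure, and (1) holds.

A $\nu$-integrable function $f$ is almost surely $|\sigma|$-integrable, and
$$
 \E f(Y)-\E f(X)=\frac{\varepsilon}{M}\,\E\int f\d\sigma .
$$
So Lemma \ref{le-stair} gives (2). It also shows that $X_2$ and $Y_2$ have the same first $n-1$ moments, and that
\begin{equation}\label{eq-contact}
 \Fbar_X^{[n]}(s_k,b_k)=\Fbar_Y^{[n]}(s_k,b_k)<\infty,\quad k\ge0 .
\end{equation}

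Finally, let $V$ and $W$ be as in (3). Then $\Fbar_X^{[n]}\le\Fbar_V^{[n]}\le\Fbar_W^{[n]}\le\Fbar_Y^{[n]}$. By \eqref{eq-contact} and Proposition \ref{pr-touch}, the laws of $V$ and $W$ agree on each quadrant $(s_k,\infty)\times(b_k,\infty)$. These quadrants increase to $\R\times(0,\infty)$. By Proposition \ref{pr-support}, this half-plane has probability one under both laws. Hence the laws are equal.
\end{proof}

\begin{corollary}\label{co-main}
\leavevmode
\begin{itemize}
\item[\rm(1)] For the pair in Theorem \ref{th-main}, no finite sequence of random vectors leads from $X$ to $Y$ by steps $V\to W$ of the following two types:
\begin{itemize}
\item[\rm(I)] $\Fbar_V^{[n-1]}\le\Fbar_W^{[n-1]}$;
\item[\rm(II)] $\Fbar_V^{[n]}\le\Fbar_W^{[n]}$ and $\E[V_1^{n-1}]=\E[W_1^{n-1}]$.
\end{itemize}
\item[\rm(2)] Let $G$ have a finite $p$-th moment. Consider all bivariate pairs $X\ord{idcx}Y$ in $L^p$ with $Y_1\sim G$ and $Y_2$ bounded. Each of them admits a $Z$ with $X\ord{dcx}Z\ord{st}Y$ if and only if $G$ is bounded from below. The same holds for $\ord{iccx}$ and $\ord{ccx}$.
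\end{itemize}
\end{corollary}

\begin{proof}
(1) Along such a sequence, $\Fbar^{[n]}$ increases. By Theorem \ref{th-main}(3), steps of type (I) do not change the law. The $(n-1)$-th moment of the first coordinate is therefore constant along the sequence, contrary to Theorem \ref{th-main}(2).

(2) If $G$ is bounded from below, apply Theorem \ref{th-pos}. Otherwise, apply (1) with $n=2$. The pair lies in $L^p$ and satisfies $X\ord{iccx}Y$. An $\ord{st}$ step is of type (I), and a $\ord{dcx}$ step is of type (II) because $p\ge2$.
\end{proof}

For $n=3$, type (I) includes $\ord{ccx}$ and $\ord{dcx}$. Type (II) includes every integral order whose test functions contain $(x-s)_+^2(y-t)_+^2$ and $\pm x^2$, such as the order generated by functions that are 3-convex in each variable. So the componentwise weak 3-convex order admits no separation into these orders, although each pair of marginals does by Su et al.\ (2026, Theorem 4.1).

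\subsection{Mixtures and prescribed marginals}

The proof of Theorem \ref{th-main} used the absence of mass in the lower half-plane. In degree two, the obstruction remains when mass is added anywhere.

\begin{proposition}\label{pr-mix}
Let $X\sim\mu$ and $Y\sim\nu$ be the pair constructed in Theorem \ref{th-main}, with $n=2$ and with $G$ having a finite $p$-th moment. Let $\rho$ be any law on $\R^2$ with finite $p$-th moment, let $0<\lambda\le1$, and let
$$
 X'\sim\lambda\mu+(1-\lambda)\rho,\qquad Y'\sim\lambda\nu+(1-\lambda)\rho .
$$
Then $X'\ord{iccx}Y'$, but there is no finite chain from $X'$ to $Y'$.
\end{proposition}

\begin{proof}
The order relation and the inequality $\E X_1'<\E Y_1'$ follow by linearity. Fix $t\in\R$, and take $k\ge1$ with $s_k<t$. Put $\eta=b_{k-1}-b_k$ and
$$
 f_k(x,y)=(x-t)_++\frac{(x-t)_+(y-b_{k-1})_++\big[(x-s_k)_+-(x-t)_+\big](y-b_k)_+}{\eta}.
$$
The fraction is increasing in $(x,y)$ and convex in $y$. The right derivative of $f_k$ in $x$ equals
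$$
 \begin{cases}
 0,& x<s_k,\\
 (y-b_k)_+/\eta,& s_k\le x<t,\\
 \max\{1,(y-b_k)/\eta\},& x\ge t,
 \end{cases}
$$
which is increasing in both variables. Thus $f_k\in\mathcal C_p$ is increasing and dcx, and $f_k(x,y)-(x-t)_+$ is increasing. We can also write
$$
 f_k(x,y)=\eta^{-1}(x-s_k)_+(y-b_k)_++(x-t)_+\,\omega_k(y),
$$
where $0\le\omega_k\le1$ and $\omega_k(y)=0$ for $y\ge b_{k-1}$. By \eqref{eq-contact},
\begin{equation}\label{eq-gap}
 \E f_k(Y)-\E f_k(X)\le\E\big[(Y_1-t)_+1_{\{Y_2<b_{k-1}\}}\big].
\end{equation}
The right side tends to $0$ as $k\to\infty$, because $Y_2>0$.

Suppose that $V\ord{st}W$ is a step in a finite chain from $X'$ to $Y'$. Then $X'\ord{idcx}V$ and $W\ord{idcx}Y'$, so
\begin{align}
 0\le\E[(W_1-t)_+]-\E[(V_1-t)_+]&\le\E f_k(W)-\E f_k(V)\label{eq-step}\\
 &\le\lambda\big(\E f_k(Y)-\E f_k(X)\big).\notag
\end{align}
Letting $k\to\infty$ shows that $V_1$ and $W_1$ have the same stop-loss transform, and hence the same mean. The $\ord{dcx}$ steps also preserve the mean. This contradicts $\E X_1'<\E Y_1'$.
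\end{proof}

The same estimate explains why the lower bound in Theorem \ref{th-pos} cannot be removed by a limiting argument. For each $R>0$, that theorem gives a vector $Z^R$ with $X\ord{dcx}Z^R\ord{st}(Y_1\vee(-R),Y_2)$. The truncation does not change $f_k(Y)$ once $R\ge-s_k$. Applying \eqref{eq-gap} and the first line of \eqref{eq-step} to this $\ord{st}$ step, we get $\E[(Z_1^R-t)_+]\to\E[(Y_1-t)_+]$. Since $\E Z_1^R=\E X_1$, it follows that
$$
 \lim_{R\to\infty}\E[(Z^R_1-t)_-]=\E[(Y_1-t)_-]+\E Y_1-\E X_1,\quad t\in\R .
$$
However the vectors $Z^R$ are chosen, the entire difference of the means escapes to $-\infty$.

With one more coordinate, all marginals of $Y$ can be prescribed.

\begin{theorem}\label{th-marg}
Let $d\ge3$. Let $G_1,\dots,G_d$ be distributions with finite $p$-th moments, each having a density that is bounded away from zero on some interval. Consider pairs $X,Y\in L^p$ with $Y_i\sim G_i$ for all $i$. The following are equivalent.
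\begin{itemize}
\item[\rm(1)] Every $G_i$ is bounded from below.
\item[\rm(2)] Every such pair with $X\ord{idcx}Y$ admits a $Z$ with $X\ord{dcx}Z\ord{st}Y$.
\item[\rm(3)] Every such pair with $X\ord{iccx}Y$ admits a $Z$ with $X\ord{ccx}Z\ord{st}Y$.
\item[\rm(4)] Every such pair with $X\ord{iccx}Y$ is joined by a finite chain.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{th-pos}, (1) implies (2) and (3). Each of these implies (4). Suppose now that (1) fails, say for $G_1$. Choose $r_2,r_3\in\R$ and $\ell,m>0$ such that the density of $G_i$ is at least $m$ on $[r_i,r_i+2\ell]$ for $i=2,3$. Put $\lambda=m\ell\le1/2$.

Let $X,Y$ be the bivariate pair of Proposition \ref{pr-mix} with $G=G_1$. Take $U$ uniform on $[0,1]$ and $\xi_i\sim G_i$ for $i\ge4$, mutually independent and independent of $X$ and $Y$. Set
$$
 X^*=\big(X_1,\ r_2+\ell(X_2+U),\ r_3+\ell(1-U),\ \xi_4,\dots,\xi_d\big),
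$$
and define $Y^*$ from $Y$ in the same way. Conditioning on $U$ and the $\xi_i$ gives $X^*\ord{iccx}Y^*$.

Let $G_i^*$ be the law of $Y_i^*$. For $i=2,3$, it lives on $[r_i,r_i+2\ell]$ and has a density at most $1/\ell$. For all other $i$, it equals $G_i$. Hence $\lambda G_i^*\le G_i$ for every $i$, and
$$
 \rho=\bigotimes_{i=1}^d\frac{G_i-\lambda G_i^*}{1-\lambda}
$$
is a probability measure with finite $p$-th moment. Mix the laws of $X^*$ and $Y^*$ with $\rho$, using the weights $\lambda$ and $1-\lambda$. The resulting vectors satisfy $\widehat X\ord{iccx}\widehat Y$, and $\widehat Y_i\sim G_i$ for every $i$.

Consider the map
$$
 \Lambda(x)=\Big(x_1,\ \frac{x_2+x_3-r_2-r_3}{\ell}-1\Big).
$$
It is affine and increasing, so $f\circ\Lambda$ is dcx whenever $f\in\mathcal C_p$ is. Thus $\Lambda$ preserves both $\ord{st}$ and $\ord{dcx}$. Moreover, $\Lambda(X^*)=X$ and $\Lambda(Y^*)=Y$. A finite chain from $\widehat X$ to $\widehat Y$ would therefore be mapped to a finite chain between two mixtures as in Proposition \ref{pr-mix}. No such chain exists, so (4) fails.
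\end{proof}

\section{Discussion}\label{sect-5}

The decomposition \eqref{eq-classical} holds without a lower bound for random variables, and for random vectors under jointly convex or supermodular test functions. Under componentwise or directionally convex test functions, it holds when $Y$ is bounded from below, and Corollary \ref{co-main} shows that no rate of tail decay can take the place of this assumption. Of the two cases distinguished by Su et al.\ (2026) in their proof of \eqref{eq-classical}, only the first extends to these orders.

For $n\ge3$, our result is purely negative, and we do not claim that a lower bound restores separation there. It concerns shifts that order the functions \eqref{eq-isf}, so it does not cover third-degree orders built from jointly convex functions.

Theorem \ref{th-marg} uses a third coordinate to smooth the discrete law $H$. This leaves one natural case open.

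\begin{question}
Does Theorem \ref{th-marg} hold for $d=2$? In particular, can separation fail when $Y$ is bivariate and both of its marginals are normal?
\end{question}

\end{document}
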